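\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\bigtriangledown$\medskip}

\begin{document}
\title{Navigation with Many Non-Communicating Agents: The Safety Horizon of Predictor-Corrector Collision Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the Predictor-Corrector for Collision Avoidance (PCCA) of Santillo and Jankovic, whose safety guarantee was proved for two agents and conjectured for more. The agents are double integrators without input limits that observe one another exactly, with a common sampling time $\tau$. We assume that the relative states, the baseline controls, and the rates of those controls are bounded. For any number of agents, one of which may ignore the others, we prove that the barrier violation at time $t$ is $\Oh(\tau(1+t))$ over a horizon of order $1/\tau$. The growth in $t$ cannot be removed: for suitable baseline signals, six agents that all run PCCA collide within time $\Oh(1/\tau)$, whatever fixed radius margin they use. The conjecture is thus true on bounded time intervals and false uniformly in time. Adding a leakage term to the estimator gives an $\Oh(\tau)$ bound for all time, under the same assumptions and for small $\tau$.
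\end{abstract}

\section{Introduction}
\noindent
Consider a group of vehicles or robots that share a space but exchange no messages. Each one (a ``host'') knows its own preferred acceleration and sees how the others (the ``targets'') move. When there are only two, every evasive action is a response to the one other agent. In a crowd, a host must also account for the way its targets react to each other, and different hosts may explain the same motion differently. The question is whether these disagreements can accumulate and cause a collision.

Control Barrier Functions (CBFs) turn collision avoidance into linear constraints for a Quadratic Program (QP). Dividing each constraint between the two agents involved removes the need for communication, but the local QPs may become infeasible \cite{wang}. Distributed optimization can adjust the division on line if neighbors exchange variables \cite{tan}. Contingency model predictive control gives exact guarantees without communication, provided that every agent follows a common set of rules \cite{studt}.

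The PCCA controller of Santillo and Jankovic \cite{sj} takes another route. The host solves a QP for the whole group, applies its own part of the solution, and corrects its model of each target by the observed prediction error. For two agents with bounded relative states and baseline controls, Theorem 2 of \cite{sj} shows that the corrections are bounded. If the baselines also have bounded derivatives, the barrier violation is of the order of the sampling time. A finite-horizon version holds when one of the two agents does not react.

The authors of \cite{sj} conjectured that these properties extend to more agents. In \cite{js} they proved that the multi-agent QP is feasible on the admissible set, and reported that they had neither a general proof of constraint adherence nor a counterexample. Later work addresses liveness \cite{jsw} and highway merging \cite{merge}. To our knowledge, the question of constraint adherence has remained open.

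In this paper we answer it. With $\tau$ the sampling time, and under the boundedness assumptions of \cite{sj}, we establish the following.
\begin{enumerate}
\item For any number of agents, the violation is $\Oh(\tau(1+t))$ up to times of order $1/\tau$, between samples as well as at them. Without a bound on the baseline rates it is $\Oh(\tau+\sqrt{\tau t})$. One agent may be non-interacting.
\item With leakage in the estimator and small $\tau$, these bounds become $\Oh(\tau)$ and $\Oh(\sqrt\tau)$ for all time.
\item Without leakage, the horizon $1/\tau$ is of the right order. Six interacting agents, with suitably chosen baseline signals, can be brought arbitrarily close together in time $\Oh(1/\tau)$.
\end{enumerate}
For globally Lipschitz baseline feedbacks, we also obtain an $\Oh(\tau)$ bound on each finite interval without assuming that any signal is bounded.

The proof in \cite{sj} uses the closed-form solution of a QP with one constraint. We use instead the fact that all hosts project onto the same convex set. The resulting comparison of two hosts is modeled on the stability argument for Moreau's sweeping process \cite{moreau}. The principle that a bounded integrator state forces a small average violation is familiar from virtual queues \cite{neely}, and leakage is the $\sigma$-modification of adaptive control \cite{ik}.

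Section \ref{sec:cbf} recalls the barrier constraints and gives a sampled-data estimate for them. Section \ref{sec:agents} describes the controller and proves the guarantees. Section \ref{sec:ex} constructs the collision.

\medskip\noindent
{\bf Notation:} Norms are Euclidean. The sampling instants are $t_k=k\tau$, with $0<\tau\le1$, and an argument $k$ denotes the value at $t_k$. A vector in $\R^{dN}$ consists of $N$ blocks in $\R^d$, and $E_i$ is the orthogonal projector that keeps only block $i$. Constants in $\Oh(\cdot)$ never depend on $\tau$ or $t$.

\section{Sampled Control Barrier Functions}\label{sec:cbf}
\noindent
We use the model of \cite{sj}, in any dimension $d$. There are $N\ge2$ balls of radius $r_0$ whose centers obey $\ddot X_i=u_i$, with each $u_i$ held constant on $[t_k,t_{k+1})$. For $r\ge 2r_0$, let
\[
\xi_{ij}=X_i-X_j,\quad v_{ij}=\dot\xi_{ij},\quad h_{ij}=\|\xi_{ij}\|^2-r^2 .
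\]
Choose $\mu_1,\mu_2>0$ and set $l_1=\mu_1+\mu_2$, $l_0=\mu_1\mu_2$. The second-order barrier constraint \cite{nguyen} is
\begin{equation}\label{con}
\ddot h_{ij}+l_1\dot h_{ij}+l_0h_{ij}=a_{ij}+b_{ij}(u_i-u_j)\ge0,
\end{equation}
where $a_{ij}=2\|v_{ij}\|^2+2l_1\xi_{ij}^Tv_{ij}+l_0h_{ij}$ and $b_{ij}=2\xi_{ij}^T$. A state is {\em admissible} if $h_{ij}\ge0$ and $\dot h_{ij}+\mu_1h_{ij}\ge0$ for all pairs.

Let $K\subset\R^{dN}$ be the polyhedron of joint accelerations that satisfy all the constraints (\ref{con}) at the current state, and let $P$ be the projection onto $K$. Projection onto a nonempty closed convex set is firmly nonexpansive \cite[Ch.~4]{bc}:
\begin{equation}\label{firm}
(Py-Py')^T(y-y')\ge\|Py-Py'\|^2 .
\end{equation}
It follows that $P$ and $I-\alpha P$, $0\le\alpha\le1$, are $1$-Lipschitz.

Feasibility on the admissible set is shown in \cite{js}. We need it slightly outside that set too. Suppose that $r/2\le\|\xi_{ij}\|\le R$ for all pairs, and let $c_0=l_1^2/4+2l_0$. Then
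\[
a_{ij}\ge-\tfrac12l_1^2\|\xi_{ij}\|^2-l_0r^2\ge-2c_0\|\xi_{ij}\|^2,
\]
so the accelerations $u_j=c_0(X_j-X_1)$ are feasible. Hence
\begin{equation}\label{feas}
K\ne\emptyset,\qquad \|Py\|\le\|y\|+c_0\sqrt N R .
\end{equation}

The next lemma shows that the error in (\ref{con}) need not be small at every sample. It is enough for the error to come from the increments of a bounded sequence. We consider one pair and omit its indices.

\begin{lemma}\label{lem:bar}
Let the pair start from an admissible state, and let $\nu$ be its relative acceleration. Assume $\|\xi\|\le R$ and $\|v\|\le V$ on $[0,t_n]$, and $\|\nu(k)\|\le A$ for $k<n$. Suppose that $\gamma\ge0$ and that vectors $\omega(0)=0,\omega(1),\dots,\omega(n)$ of norm at most $W$ satisfy, for $k<n$,
\begin{equation}\label{incr}
a(k)+b(k)\nu(k)\ge-b(k)\big[(1+\gamma\tau)\omega(k+1)-\omega(k)\big].
\end{equation}
Then, on $[0,t_n]$,
\begin{equation}\label{hb}
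h(t)\ge-\frac{\tau}{l_0}\Big[L+\big(6V+(4l_1+2\gamma)R\big)W\Big],
\end{equation}
where $L=(6V+2l_1R)A+2l_1V^2+2l_0RV$.
\end{lemma}

\pf Let $F=\ddot h+l_1\dot h+l_0h$. Between samples,
\[
\dot F=6v^T\nu+2l_1(\|v\|^2+\xi^T\nu)+2l_0\xi^Tv ,
\]
so $|\dot F|\le L$. Interpolate $\omega$ linearly in time. On $(t_k,t_{k+1})$, inequality (\ref{incr}) gives
\[
F\ge-\tau\,b(k)\dot\omega-2\gamma\tau RW-\tau L .
\]
Since $\|\dot b\|\le2V$ and $\|\dot\omega\|\le2W/\tau$,
\[
b(k)\dot\omega=\tfrac{d}{dt}(b\omega)-\dot b\omega+(b(k)-b)\dot\omega\le\tfrac{d}{dt}(b\omega)+6VW .
\]
The continuous function $\psi=\dot h+\mu_1h+\tau b\omega$ therefore satisfies $\dot\psi+\mu_2\psi\ge-\tau Z$ between samples, where
\[
Z=L+(6V+2\gamma R+2\mu_2R)W .
\]
As $\psi(0)\ge0$, we get $\psi\ge-\tau Z/\mu_2$, and so
\[
\dot h+\mu_1h\ge-\tau(Z+2\mu_2RW)/\mu_2 .
\]
Integrating from $h(0)\ge0$ and using $\mu_2\le l_1$ gives (\ref{hb}). \epf

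\section{Many Interacting Agents with No Communication}\label{sec:agents}
\noindent
At sample $k$, agent $i$ knows all current positions and velocities, all accelerations applied at sample $k-1$, and its own baseline control $u_{0i}(k)$. It keeps a disturbance estimate $\hat w_{ij}$ for each target, with $\hat w_{ii}=0$.

\medskip\noindent
{\bf PCCA QP} \cite{sj} (host $i$): Solve
\begin{equation}\label{qp}
\begin{gathered}
\min_{u_{i1},\dots,u_{iN}}\ \|u_{ii}-u_{0i}\|^2+\sum_{j\ne i}\|u_{ij}\|^2\quad\text{subject to}\\
a_{jl}+b_{jl}(u_{ij}+\hat w_{ij}-u_{il}-\hat w_{il})\ge0,\quad j<l,
\end{gathered}
\end{equation}
and apply $u_i=u_{ii}^*$, where $*$ marks the minimizer.
\medskip

The estimates start at zero and are updated by
\begin{equation}\label{upd}
\hat w_{ij}(k+1)=\beta\big[(1-\alpha)\hat w_{ij}+\alpha(u_j-u_{ij}^*)\big](k),
\end{equation}
where $\beta=1/(1+\gamma\tau)$. All hosts use the same $\alpha\in(0,1]$ and $\gamma\ge0$. The controller analyzed in \cite{sj} has $\alpha=1$ and $\gamma=0$. Taking $\alpha<1$ gives the low-pass variant proposed there and simulated in \cite{js}. The leakage rate $\gamma$ is our addition.

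Stack the $\hat w_{ij}$ into $w_i\in\R^{dN}$, and stack the applied and baseline controls into $u$ and $u_0$. Let $z_i$ be the vector with blocks $z_{ij}=u_{ij}^*+\hat w_{ij}$, which is host $i$'s prediction of $u$. Then (\ref{qp}) and (\ref{upd}) read
\begin{equation}\label{proj}
\begin{gathered}
y_i=w_i+E_iu_0,\qquad z_i=Py_i,\qquad E_iu=E_iz_i,\\
w_i(k+1)=\beta\big[w_i+\alpha(u-z_i)\big](k).
\end{gathered}
\end{equation}
The vector $u$ enters every host's update in the same way, so it cancels when two hosts are compared. Moreover, block $j$ of $w_i-w_j$ is $\hat w_{ij}$ itself. These two observations give a bound that involves no third agent.

\begin{lemma}\label{lem:pair}
Let agents $i\ne j$ run PCCA, with $K\neq\emptyset$ at samples $0,\dots,k$. Put $c=(E_i-E_j)u_0$ and $\Delta c(m)=c(m)-c(m-1)$. Whatever the other agents do,
\begin{align}
\|\hat w_{ij}(k+1)\|&\le2\max_{m\le k}\|c(m)\|\nonumber\\
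&\quad+\sum_{m=1}^k\beta^{k+1-m}\|\Delta c(m)\|,\label{tv}\\
\|\hat w_{ij}(k+1)\|^2&\le\alpha\sum_{m=0}^k\beta^{2(k+1-m)}\|c(m)\|^2.\label{l2}
\end{align}
\end{lemma}

\pf Let $e=w_i-w_j$, $f=y_i-y_j=e+c$, and $\delta=z_i-z_j$. Then $\|\hat w_{ij}\|\le\|e\|$, $e(0)=0$, and
\[
e(m+1)=\beta\,(e-\alpha\delta)(m).
\]
Because $I-\alpha P$ is $1$-Lipschitz, $\|f-\alpha\delta\|\le\|f\|$. Also,
\begin{align*}
f(m+1)={}&\beta(f-\alpha\delta)(m)+(1-\beta)c(m+1)\\
&+\beta\Delta c(m+1).
\end{align*}
Induction from $f(0)=c(0)$ gives
\[
\|f(k)\|\le\max_{m\le k}\|c(m)\|+\sum_{m=1}^k\beta^{k+1-m}\|\Delta c(m)\| .
\]
Now (\ref{tv}) follows from $\|e(k+1)\|\le\|f(k)\|+\|c(k)\|$.

For the second bound, (\ref{firm}) gives $\delta^Tf\ge\|\delta\|^2$. Thus
\begin{align*}
\|e-\alpha\delta\|^2&=\|e\|^2-2\alpha\delta^Tf+2\alpha\delta^Tc+\alpha^2\|\delta\|^2\\
&\le\|e\|^2-\alpha\|\delta\|^2+2\alpha\delta^Tc\\
&\le\|e\|^2+\alpha\|c\|^2 ,
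\end{align*}
and iterating proves (\ref{l2}). \epf

Let $T$ be a sampling instant or $\infty$. We assume that on $[0,T]$, for as long as the solution is defined,
\begin{equation}\label{ass}
\begin{gathered}
\|\xi_{ij}\|\le R,\qquad\|v_{ij}\|\le V,\qquad\|u_{0i}(k)\|\le U,\\
\|u_{0i}(k)-u_{0i}(k-1)\|\le M\tau\quad(k\ge1).
\end{gathered}
\end{equation}
The first two bounds amount to the assumption in \cite{sj} that $a_{ij}$ and $b_{ij}$ are bounded. We allow $M=\infty$, which means that no rate bound is imposed. With $\bar t=\min\{t,1/\gamma\}$ (so $\bar t=t$ if $\gamma=0$), define
\[
G(t)=1+\min\Big\{M\bar t,\ U\sqrt{\bar t/\tau}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $N$ agents run the controller (\ref{qp}), (\ref{upd}) from an admissible state, and assume (\ref{ass}). There is a constant $C$, depending only on $N,l_0,l_1,\gamma,R,V,U$, such that if $C\tau G(T)\le\alpha r^2/2$, then the following hold on $[0,T]$.
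\begin{enumerate}
\item Every QP is feasible, so the closed loop is well defined.
\item The controls satisfy $\|u_i(k)\|\le CG(t_k)$, and
\[
\|\hat w_{ij}(k)\|\le\sqrt2\min\Big\{2U+M\bar t_k,\ U\sqrt{\bar t_k/\tau}\Big\}.
\]
\item For every pair and at every time,
\[
h_{ij}(t)\ge-C\tau G(t)/\alpha .
\]
\end{enumerate}
In particular, if $\gamma>0$ and $\tau$ is small enough, one may take $T=\infty$. The violation is then $\Oh(\tau)$ for all time if $M<\infty$, and $\Oh(\sqrt\tau)$ for all time if $M=\infty$.
\end{theorem}

\pf We use induction on $k$. Suppose that $t_k\le T$ and that all distances are at least $r/2$ at $t_0,\dots,t_k$. This holds for $k=0$. The constants $C_1,C_2$ below depend only on the parameters listed for $C$.

\noindent{\bf Part 1} -- The QPs at samples $0,\dots,k$ are feasible by (\ref{feas}).

\noindent{\bf Part 2} -- In Lemma \ref{lem:pair} we have $\|c\|\le\sqrt2U$ and $\|\Delta c\|\le\sqrt2M\tau$. Also,
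\[
\sum_{n=1}^m\beta^n\le\min\{m,1/(\gamma\tau)\}=\bar t_m/\tau .
\]
This gives the stated bound on $\hat w_{ij}(m)$ for $m\le k+1$. By (\ref{feas}), for $m\le k$,
\[
\|u_i(m)\|\le\|w_i(m)\|+U+c_0\sqrt NR\le C_1G(t_m).
\]

\noindent{\bf Part 3} -- Suppose $t_k<T$. Since $z_i\in K$ and $z_{ii}=u_i$,
\[
a_{ij}+b_{ij}(u_i-u_j)\ge-b_{ij}(u_j-z_{ij})
\]
at each sample $m\le k$. By (\ref{proj}),
\[
\alpha(u_j-z_{ij})(m)=(1+\gamma\tau)\hat w_{ij}(m+1)-\hat w_{ij}(m).
\]
Hence Lemma \ref{lem:bar} applies with $\omega=\hat w_{ij}/\alpha$ and $n=k+1$. Together with Part 2, it gives $h_{ij}\ge-C_2\tau G(t_{k+1})/\alpha$ on $[0,t_{k+1}]$.

The function $G-1$ is concave, nondecreasing, and zero at zero, so it is subadditive. As $G(\tau)-1\le U$, we have $G(t_{k+1})\le(1+U)G(t)$ for $t\ge t_k$. Thus Part 3 holds on $[t_k,t_{k+1}]$ with $C=\max\{C_1,(1+U)C_2\}$. In particular $h_{ij}(t_{k+1})\ge-r^2/2$, so all distances at $t_{k+1}$ exceed $r/2$. This closes the induction.

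The final assertion follows from $G\le1+\min\{M/\gamma,U/\sqrt{\gamma\tau}\}$. \epf

\begin{remark}
Under the conditions of the theorem, the bodies do not overlap on $[0,T]$ if $r^2\ge4r_0^2+C\tau G(T)/\alpha$. For $\gamma=0$ and small $\tau$, any fixed margin $r>2r_0$ therefore protects a horizon of order $1/\tau$. For $\gamma>0$ and $M<\infty$, a margin of order $\tau$ protects all time.
\end{remark}

\begin{remark}
For $N=2$, $\alpha=1$, $\gamma=0$, Theorem 2 of \cite{sj} gives bounds with no growth in time. Section \ref{sec:ex} shows that this feature does not extend to general $N$. That theorem also asserts Lipschitz continuity of the control law. For general $N$, the map from $(w_i,u_{0i})$ to $z_i$ is $1$-Lipschitz by (\ref{firm}). We neither claim nor need Lipschitz dependence on the state.
\end{remark}

We next let one agent ignore the others, who are not told about it. A guarantee for all pairs cannot allow two such agents, since they could run into each other.

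\begin{proposition}\label{prop:non}
Let agent $N$ apply any sequence of accelerations with $\|u_N(k)\|\le U$. Let the other agents run PCCA, and impose the baseline conditions in (\ref{ass}) only on them. Then Theorem \ref{thm:main} remains true, with the bound on the estimates of agent $N$ replaced by $\|\hat w_{iN}(k)\|\le CG(t_k)$. If $N=2$, it holds with $G\equiv1$, even for $\gamma=0$ and $M=\infty$.
\end{proposition}

\pf Lemma \ref{lem:pair} still bounds $\hat w_{ij}$ for $i,j<N$. Fix $i<N$ and put
\[
q=E_Nw_i,\qquad\bar y=y_i-q,\qquad\delta=Py_i-P\bar y .
\]
The set $K$ is unchanged when the same vector is added to every block. Therefore $y-Py$ is orthogonal to all such shifts, and the blocks of $Py$ have the same sum as those of $y$. The blocks of $\delta$ thus sum to $\hat w_{iN}$. By (\ref{firm}) and the Cauchy--Schwarz inequality,
\[
\delta^Tq\ge\|\delta\|^2\ge\|q\|^2/N .
\]
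It follows that
\[
\|q-\alpha E_N\delta\|^2\le\|q\|^2-\alpha\|\delta\|^2\le\Big(1-\frac{\alpha}{2N}\Big)^2\|q\|^2 .
\]
The update of $q$ is
\[
q(k+1)=\beta\big[q-\alpha E_N\delta+\alpha E_N(u-P\bar y)\big](k),
\]
and summing a geometric series yields
\begin{equation}\label{q}
\|\hat w_{iN}(k+1)\|\le2N\max_{m\le k}\big(\|u_N\|+\|P\bar y\|\big)(m).
\end{equation}
The nonzero blocks of $\bar y$ are among $u_{0i}$ and the $\hat w_{ij}$ with $j<N$. By (\ref{feas}), the right side of (\ref{q}) is at most a constant times $G(t_k)$, and at most a constant if $N=2$. Part 3 of the preceding proof needs only one member of each pair to be a host, so the induction applies as before. \epf

On a finite interval, assumption (\ref{ass}) can be dropped for baselines such as the linear regulators used in \cite{sj}. Let $x$ collect all positions and velocities.

\begin{proposition}\label{prop:lip}
Suppose that $u_0(k)=\kappa(t_k,x(t_k))$ with $\kappa$ globally Lipschitz. Let all agents run PCCA, except possibly one that applies its baseline. For each admissible $x(0)$ and each $T<\infty$ there is a constant $C$, independent of $\tau$ and $\alpha$, with the following property. If $C\tau\le\alpha r^2/2$, then on $[0,T]$ all QPs are feasible and $h_{ij}\ge-C\tau/\alpha$ for all pairs.
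\end{proposition}

\pf Suppose again that all distances are at least $r/2$ at $t_0,\dots,t_k$, where $t_k\le T$. Define
\[
Q_k=1+\|x(0)\|+\tau\sum_{m<k}\big(1+\|x(t_m)\|+\|u(m)\|\big).
\]
During sample $m$ the state changes by at most $2\tau(\|x(t_m)\|+\|u(m)\|)$. Hence the states, the baselines, and the total variation of the baselines up to sample $k$ are all $\Oh(Q_k)$. By (\ref{tv}), (\ref{q}), and (\ref{feas}), so are $u(k)$ and the $w_i(m)$, $m\le k+1$. Thus $Q_{k+1}\le(1+C'\tau)Q_k$ for a constant $C'$, and $Q_{k+1}\le Q_0e^{C'(T+1)}$.

Lemma \ref{lem:bar}, applied as in Part 3 above, now gives $h_{ij}\ge-C\tau/\alpha$ on $[0,t_{k+1}]$, with $C$ independent of $k$. The distances at $t_{k+1}$ are then at least $r/2$, which closes the induction. \epf

\section{A Collision among Six Interacting Agents}\label{sec:ex}
\noindent
We now show that, without leakage, the growth in Theorem \ref{thm:main} actually occurs.

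\begin{theorem}\label{thm:ex}
Let $d=2$, $N=6$, $\alpha=1$, $\gamma=0$, and fix $l_0,l_1,r$ and $\rho\in(0,r)$. There is a constant $C$ such that, for every $\tau\in(0,1]$, one can choose an admissible initial state and baseline sequences with the following properties. All six agents run PCCA from zero estimates, and there is a sampling instant $t^*\le C/\tau$ such that:
\begin{enumerate}
\item On $[0,t^*]$ all QPs are feasible, $\|u_i\|\le C$, and (\ref{ass}) holds with $R=V=U=M=C$.
\item Some estimate has norm at least $1/\tau$ before $t^*$.
\item At $t^*$, two of the centers are at distance at most $\rho$.
\end{enumerate}
\end{theorem}

In the construction, each of two groups of three agents repeats a slow cycle. After every cycle, a host's estimates for its own group return to zero, while its estimates for the other group have grown. Each group eventually predicts that the nearest member of the other group will back away, and so neither yields.

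\medskip
\pf We prescribe the motion and then find baselines that generate it. Let $e_1,e_2$ be the horizontal and vertical unit vectors. The upper group consists of agents $1,2,3$. At all times, the lower agents $1',2',3'$ are their mirror images in the horizontal line at height $-2r$.

We use a large constant $\Lambda\ge1$ and small constants $\zeta,\eta\in(0,1]$, none of which depends on $\tau$. They are fixed in the order $\zeta$, $\Lambda$ (both in Step 4), and then $\eta$ (in Step 3). Implied constants do not depend on these three.

\medskip\noindent{\bf Step 1 (solving the QPs)} -- Let $n=\xi_{21}/\|\xi_{21}\|$ and $\chi=n^Te_1$. In our motion $\chi\ge0$, $X_3-X_2=re_1$, and agents 2 and 3 have no horizontal acceleration. Then $a_{23}=0$, and the constraints of the pairs $(1,2)$ and $(2,3)$ on a joint acceleration $z$ are
\[
g_k(z):=\frac{a_{12}(k)}{\|b_{12}(k)\|}+B_{12}(k)^Tz\ge0,\qquad B_{23}^Tz\ge0 .
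\]
Here $B_{12}=(-n,n,0)$ and $B_{23}=(0,-e_1,e_1)$, where we display the upper blocks and the lower blocks are zero.

For each host $i$ define
\[
p_i=B_{12}+\sigma_i\chi B_{23},\qquad m_i=(I-E_i)p_i ,
\]
with $\sigma_i$ given in the table. The index $o$ stands for any host in the lower group.
\[
\begin{array}{c|c|c|c}
i&\sigma_i&m_i&\|m_i\|^2\\ \hline
1&1/2&(0,\ n-\frac\chi2e_1,\ \frac\chi2e_1)&1-\chi^2/2\\[1mm]
2&0&(-n,\ 0,\ 0)&1\\[1mm]
3&1&(-n,\ n-\chi e_1,\ 0)&2-\chi^2\\[1mm]
o&1/2&(-n,\ n-\frac\chi2e_1,\ \frac\chi2e_1)&2-\chi^2/2
\end{array}
\]
In each row $B_{23}^Tm_i=0$ and $E_im_i=0$. Consequently, for any two samples $k$ and $l$,
\begin{equation}\label{mm}
B_{12}(k)^Tm_i(l)=m_i(k)^Tm_i(l).
\end{equation}

Put $\tilde u_i(k)=E_iu(k)+(I-E_i)u(k-1)$, with $u(-1)=0$. Starting from $\lambda_i(-1)=0$, and writing $[\cdot]_+$ for the positive part, define
\begin{equation}\label{lam}
\lambda_i(k)=\frac{\big[\lambda_i(k-1)\,m_i(k)^Tm_i(k-1)-g_k(\tilde u_i(k))\big]_+}{\|m_i(k)\|^2}.
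\end{equation}
Define $p_i',m_i',\lambda_i'$ in the same way for the pairs $(1',2')$ and $(2',3')$, with the roles of the groups exchanged. Let $\Pi_i=\lambda_im_i+\lambda_i'm_i'$, and choose the baselines
\begin{equation}\label{base}
E_iu_0=E_i\big(u-\lambda_ip_i-\lambda_i'p_i'\big).
\end{equation}
We claim that PCCA then produces the prescribed motion, with
\begin{align}
w_i(k)&=(I-E_i)u(k-1)-\Pi_i(k-1),\label{wex}\\
z_i(k)&=\tilde u_i(k)+\Pi_i(k)-\Pi_i(k-1),\label{zex}
\end{align}
provided that the vectors (\ref{zex}) satisfy the constraints of the remaining eleven pairs.

Equation (\ref{wex}) holds for $k=0$. If it holds for $k$, the vector (\ref{zex}) satisfies $z_i-y_i=\lambda_ip_i+\lambda_i'p_i'$, which is a nonnegative combination of four constraint gradients. We have $B_{23}^Tz_i=0$. By (\ref{mm}) and (\ref{lam}), $g_k(z_i)\ge0$, with equality if $\lambda_i(k)>0$. The same is true for the lower group. These are the optimality conditions for $z_i=Py_i$. Finally $E_iz_i=E_iu$, and (\ref{proj}) gives (\ref{wex}) for $k+1$. This proves the claim.

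For an upper host $E_ip_i'=0$. Thus the baseline (\ref{base}) of each host involves only the multiplier for its own group.

\medskip\noindent{\bf Step 2 (the cycle)} -- We choose smooth $1$-periodic functions $\theta(s)\in[0,\pi/2]$ and $\phi(s)$. Near the integers, $\theta=\pi/2$ and $\phi$ is a positive constant. Take four disjoint closed intervals in $[0,1]$, in increasing order, the first containing $0$ and the last containing $1$. Within $[0,1]$, let $\phi$ vanish outside these intervals and have a strict constant sign in the interior of each. On the four intervals we prescribe
\[
\begin{array}{c|cccc}
\theta&\pi/2&\pi/4&0&\pi/2\\ \hline
\int\phi&0.002&-1&0.375&0.63
\end{array}
\]
Let $\bar m_i(s)$ be the value of $\|m_i\|$ at $\chi=\cos\theta(s)$. We have
\begin{align*}
-1+0.375+0.63&=0.005,\\
-\sqrt{4/3}+0.375\sqrt2+0.63&>0.005,\\
0.002-\sqrt{8/7}+0.375\sqrt{4/3}+0.63&<-0.004 .
\end{align*}
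Up to positive factors, the first line is the integral of $\phi/\bar m_2$ over the last three intervals, and the second is that of $\phi/\bar m_1$ and of $\phi/\bar m_3$. The third is the integral of $\phi/\bar m_o$ over all four. In view of the signs of $\phi$,
\begin{align}
&\int_s^1\frac{\phi}{\bar m_i}>0\quad\text{for }0\le s<1,\ i=1,2,3,\label{in}\\
&\Gamma:=-l_0\int_0^1\frac{\phi}{\bar m_o}>0 .\label{out}
\end{align}

\medskip\noindent{\bf Step 3 (growth of the estimates)} -- Let $J=\lceil1/(\eta\tau)\rceil$, $\eps=1/J$, and $\Omega=\eps/\tau$. Then $\eta/2\le\Omega\le\eta$ and $\eps\le\eta$. Agents 2 and 3 rest at $0$ and $re_1$. Put
\[
Y(s)=-\big(r+\eps\phi(s)\big)\big(\cos\theta(s),\sin\theta(s)\big),\quad Y_k=Y(\eps k).
\]
Agent 1 starts at rest at $Y_0$ and applies
\[
u_1(k)=(Y_{k+2}-2Y_{k+1}+Y_k)/\tau^2 .
\]
For small $\eta$ the initial state is admissible and $Y_{-1}=Y_0=Y_1$. Exact integration gives
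\[
X_1(t_k)=\frac{Y_k+Y_{k+1}}2,\qquad\dot X_1(t_k)=\frac{Y_{k+1}-Y_k}\tau .
\]
In particular $\chi\ge0$ at every sample.

With $s_k=\eps(k+\frac12)$, Taylor's formula gives
\begin{align*}
X_1(t_k)&=Y(s_k)+\Oh(\eps^2),\\
\dot X_1(t_k)&=\Omega Y'(s_k)+\Oh(\Omega\eps^2),\\
u_1(k),\ u_1(k-1)&=\Omega^2Y''(s_k)+\Oh(\Omega^2\eps).
\end{align*}
Let $H=\|Y\|^2-r^2=2r\eps\phi+\eps^2\phi^2$. For either of these two values of $u_1$,
\[
a_{12}+b_{12}u_1=\big(\Omega^2H''+l_1\Omega H'+l_0H\big)(s_k)+\Oh(\eps\eta).
\]
Since $H'$ and $H''$ are $\Oh(\eps)$ and $\|b_{12}\|=2r+\Oh(\eps)$, we obtain
\begin{equation}\label{qk}
q_i(k):=\frac{g_k(\tilde u_i(k))}{\|m_i(k)\|}=\eps\,l_0\frac{\phi(s_k)}{\bar m_i(s_k)}+\Oh(\eps\eta).
\end{equation}
A sum of consecutive $q_i(k)$ within one cycle therefore differs from the corresponding integral of $l_0\phi/\bar m_i$ by $\Oh(\eta)$.

In the variable $\ell_i=\lambda_i\|m_i\|$, recursion (\ref{lam}) is
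\begin{equation}\label{ell}
\ell_i(k)=\big[\kappa_i(k)\ell_i(k-1)-q_i(k)\big]_+ ,
\end{equation}
where $\kappa_i(k)$ is the cosine of the angle between $m_i(k)$ and $m_i(k-1)$. That angle is $\Oh(\eps)$, so $0\le1-\kappa_i=\Oh(\eps^2)$.

{\em Upper hosts.} From $\ell_i(-1)=0$ and (\ref{ell}),
\[
\ell_i(k)\le\max_{0\le j\le k}\Big[-\sum_{l=j}^kq_i(l)\Big]_+ .
\]
Thus $\ell_i=\Oh(1)$ during the first cycle. For $k=J-1$ and small $\eta$, every sum on the right is positive. Indeed, if $\eps j$ lies in a small fixed neighborhood of $1$, each term is positive by (\ref{qk}). For the other $j$, the integrals (\ref{in}) have a positive lower bound, which exceeds the $\Oh(\eta)$ error. Hence $\ell_i(J-1)=0$, and $\lambda_i$ is periodic and bounded. By (\ref{ell}) its increments are $\Oh(\eps)$. The increments of $n$ and $u$ are $\Oh(\eps)$ as well. The baselines (\ref{base}) are therefore bounded, with increments $\Oh(\eps)=\Oh(\tau)$.

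{\em Lower hosts.} Suppose that a cycle begins with $\ell_o<2\Lambda/\tau$. Then $\ell_o\le2\Lambda/\tau+\Oh(1)$ throughout the cycle. By (\ref{out}) and (\ref{ell}), its net increase over the cycle is at least
\[
\Gamma-\Oh(\eta)-\Oh(J\eps^2\Lambda/\tau)=\Gamma-\Oh(\Lambda\eta)\ge\Gamma/2
\]
for small $\eta$. We stop after the first cycle that ends with $\ell_o\ge2\Lambda/\tau$, so that $\lambda_o\ge\Lambda/\tau$. This takes at most $4\Lambda/(\Gamma\tau)+1$ cycles, each of duration at most $2/\eta$. The accelerations vanish at the end of a cycle, so (\ref{wex}) gives $\|\hat w_{1'1}\|=\lambda_o\ge1/\tau$.

It remains to check the other eleven constraints. Throughout this stage the multipliers are $\Oh(\Lambda/\tau)$. By (\ref{ell}), the increments of $\Pi_i$ are $\Oh(\eps\Lambda/\tau)=\Oh(\Lambda\eta)$. Thus all $z_i$ and all velocities are $\Oh(\Lambda\eta)$. The eleven pairs are at distance at least $\sqrt2r-\Oh(\eps)$. Their constraint values are therefore at least $l_0r^2-\Oh(\Lambda\eta)$, which is positive for small $\eta$.

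\medskip\noindent{\bf Step 4 (the collision)} -- Let $k_0$ be the first sample after the last cycle. All agents are at rest, $n=e_2$, and $\|\xi_{12}\|=r+\eps\phi(0)$. We require $\eta$ to be small enough that $\eps\phi(0)\le r/8$. For $k\ge k_0$, prescribe
\[
u_1=-\zeta^3(t_k-t_{k_0})e_2,\qquad u_2=u_3=-\frac{32r}{\rho}\,u_1 .
\]
Agents $1$ and $1'$ approach each other while the other four move outward. Write $D=\|X_1-X_{1'}\|$ and $D_{12}=\|\xi_{12}\|$. Let $t^*$ be the first sampling instant at which $D\le\rho$.

For $t\ge t_{k_0}+\tau$, agent 1 has traveled at least $\zeta^3(t-t_{k_0}-\tau)^3/6$. Hence this stage lasts $\Oh(1/\zeta)$, and its velocities and accelerations are $\Oh(\zeta)$. For small $\zeta$ we have $D\ge\rho/2$ and $D_{12}=\Oh(1)$ up to $t^*$.

Every term of $g_k(\tilde u_i(k))$ is now nonnegative, and
\[
g_k(\tilde u_i(k))=S+\Oh(\zeta),\qquad S=l_0\frac{D_{12}^2-r^2}{2D_{12}} .
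\]
By (\ref{lam}), each host's multiplier for its own group stays at zero. Hence $u_0=u$, which is bounded and has increments $\Oh(\tau)$, including at $k_0$. Each host's multiplier for the other group decreases by $g_k/2=\Oh(1)$ per sample while it is positive. The stage has $\Oh(1/(\zeta\tau))$ samples. Once $\zeta$ is fixed, we can therefore choose $\Lambda$ so that this multiplier stays positive.

By symmetry it suffices to check the eleven constraints for an upper host. Up to $\Oh(\zeta)$, its prediction (\ref{zex}) is $-\frac S2e_2$ for agent $1'$, $\frac S2e_2$ for agent $2'$, and zero for the rest. Up to $\Oh(\zeta)$, the constraint values are as follows.

\noindent Case A (pairs $(1,3)$ and $(1',3')$): The values are $l_0D_{12}^2$ and $l_0D_{12}^2-D_{12}S$. Both are at least $l_0r^2$.

\noindent Case B (pairs $(2,1')$, $(3,1')$, and $(j,3')$ for $j=1,2,3$): The distance is at least $D+D_{12}\ge r+\rho/2$, and the predicted accelerations contribute a nonnegative amount. The value is at least $l_0r\rho$.

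\noindent Case C (pairs $(j,2')$ for $j=1,2,3$): Let $\Delta\ge D+D_{12}$ be the vertical separation. Then $S\le l_0(\Delta^2-r^2)/(2\Delta)$, so the value is at least
\[
l_0(\Delta^2-r^2)-\Delta S\ge\tfrac12l_0(\Delta^2-r^2)\ge\tfrac12l_0r\rho .
\]

\noindent Case D (pair $(1,1')$): The value is
\[
l_0(D^2-r^2)+DS\ge l_0\big[D^2-r^2+\tfrac12D(D_{12}-r)\big].
\]
If $D\ge5r/4$, this is at least $l_0r^2/2$. Otherwise agent 1 has traveled at least $r/4$, so $D_{12}-r\ge8r^2/\rho$. As $D\ge\rho/2$, the value is then at least $l_0r^2$.

These positive lower bounds do not depend on $\zeta$, $\Lambda$, $\eta$, or $\tau$. For small $\zeta$ all eleven constraints hold, and by Step 1 PCCA generates the whole prescribed motion. Steps 3 and 4 together take time $\Oh(1/\tau)$ once $\zeta,\Lambda,\eta$ are fixed, and they establish all three assertions. \epf

\begin{remark}
For $\gamma=0$, Theorem \ref{thm:ex} shows that the factor $1+Mt$ in Theorem \ref{thm:main} cannot be replaced by any function of $t$ that is $o(t)$, either for the estimates or for the barrier. The order $\tau$ on bounded intervals is also attained. During the first cycle $h_{12}(t_k)=2r\eps\phi(s_k)+\Oh(\eps^2)$, where $\eps\ge\eta\tau/2$ and $\phi$ takes negative values.
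\end{remark}

\section{Conclusions}
\noindent
We analyzed PCCA for any number of double-integrator agents with exact, synchronous observations and no input limits. When the relative states, the baselines, and their rates are bounded, the barrier violation is of the order of the sampling time on each bounded interval, even if one agent does not react. A fixed margin protects a horizon of order $1/\tau$, and a six-agent example shows that this order cannot be improved in general. With leakage and fast enough sampling, the guarantee holds for all time.

The baselines in the example are open-loop signals designed for the given sampling time. We do not know whether a similar collision can occur with three to five interacting agents, or with baselines that regulate each agent to a fixed destination.

\end{document}
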